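\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Exact asymptotics and polynomial-time computation of sparse likelihood screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first-order behavior of the sparsity-restricted likelihood estimator, and of its distributed version, when the screening size is of order $n/\ln(p/n)$. We treat linear and logistic regression with correlated Gaussian covariates. The logistic estimator has a sharp existence threshold, which for a single machine is given by a population probit risk. A variational formula gives the optimal likelihood and describes the selected model. It shows that a large screening size is harmless for least squares, but can make the distributed estimator discard almost all active covariates even when its initial value is exact. With a zero initial value, sure screening holds at the optimal signal order up to the existence threshold. Finally, although the problem is NP-hard, a greedy algorithm attains its optimal value asymptotically when the true model is small, and forward stepwise probit regression finds an asymptotically sparsest separating hyperplane.

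\medskip
\noindent{\bf KEY WORDS:} Best subset selection; Distributed learning; Generalized linear models; Phase transition; Variable screening.
\end{abstract}

\section{Introduction}

Data with far more covariates than observations are commonly analyzed in two stages. A screening step reduces the $p$ covariates to $k$ candidates, and a finer method is then applied to the candidates. Since a covariate lost in the first stage cannot be recovered, $k$ is chosen generously.

Fan and Lv (2008) proposed screening by marginal correlations. To capture joint effects, Xu and Chen (2014) maximized the likelihood under the constraint $\|\beta\|_0\le k$. Diao, Qu, Li and Sun (2024) extended this method to $N=mn$ observations held by $m$ machines, using the surrogate likelihood of Wang et al.\ (2017) and Jordan et al.\ (2019). Their sure screening theorem requires signals much larger than $k\sqrt{\ln p/N}$, and hence $k\ll\sqrt{N/\ln p}$ for bounded signals.

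The method is used well outside this range. For example, the simulations of Diao et al.\ (2024) include $n=60$ and $p=6000$, so that $n/\ln(p/n)\approx13$, and their average model sizes in this setting run from about 5 to 13. When $k$ is of order $n/\ln(p/n)$, spurious covariates improve the average log-likelihood by a constant, and expansions around the true coefficient no longer apply. Three basic questions then arise. Does the estimator exist? Which covariates does it keep? Can it be computed?

Earlier work answers parts of these questions in other settings. Cover (1965) and Cand\`es and Sur (2020) found the threshold for linear separability when $p$ is proportional to $n$ and no selection is made. Bouten et al.\ (1990) studied sparse separation of random labels by the nonrigorous replica method. Fan and Zhou (2016) obtained the distribution of the best spurious likelihood when $k\ln p$ is much smaller than $n$. For squared loss, independent covariates and a pure noise response, the optimal fit is known from sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014; see also Gamarnik and Zadik, 2022), and a greedy encoder attains it (Venkataramanan, Sarkar and Tatikonda, 2014). Reeves et al.\ (2019) and Luneau et al.\ (2020) found sharp recovery thresholds under independent designs and a correctly specified prior. In the worst case, sparse fitting is NP-hard (Natarajan, 1995), and the sparsest separating hyperplane is hard even to approximate (Amaldi and Kann, 1998).

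In this article, we answer the three questions for linear and logistic regression, for correlated Gaussian designs and any fixed $m$. The main finding is that the selected model splits into two parts. One part carries the signal and minimizes an explicit population criterion. The other acts as a Gaussian random effect, and each of its covariates is worth $\ln(p/n)$ units of information. As one consequence, for a sparse logistic model the smallest number of covariates that separate $n$ observations is
\begin{equation}\label{intro}
(1+o_p(1))\,\frac{n}{\ln(p/n)}\ \min_{a\in\R}\E\big[-\ln\Phi\{a(2y-1)X^\top\beta^*\}\big],
\end{equation}
where $\Phi$ is the standard normal distribution function. Forward stepwise probit regression attains \eqref{intro}. We also remove the factor $k$ from the signal condition for sure screening.

Section~\ref{method} defines the estimator, the population criterion and the algorithm. Section~\ref{theory} states the main results, Section~\ref{examples} works out the two models, and Section~\ref{concl} concludes. All proofs are in the Appendix.

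\section{Methodology}\label{method}

\subsection{Generalized linear models}

Let $(X_i,y_i)$, $1\le i\le N=mn$, be independent copies of $(X,y)$, where $X\sim N(0,\Sigma)$ in $\R^p$ and $\Sigma_{jj}=1$. We consider two canonical models with $\E(y\mid X)=b'(X^\top\beta^*)$. In the \emph{linear model}, $b(u)=u^2/2$ and $y=X^\top\beta^*+\varepsilon$ with independent $\varepsilon\sim N(0,1)$. In the \emph{logistic model}, $b(u)=\ln(1+e^u)$ and $y\in\{0,1\}$. Let $S^*$ be the support of $\beta^*$ and $q=|S^*|$. Write $\X=(x_{ij})$ for the $N\times p$ design matrix and $\X_j$ for its $j$th column.

The first machine holds the observations $i\le n$. Let $\mathcal L_1$ and $\mathcal L$ be the averages of $b(X_i^\top\beta)-y_iX_i^\top\beta$ over $i\le n$ and $i\le N$. Given an initial value $\widetilde\beta$, the estimator of Diao et al.\ (2024) is
\begin{equation}\label{est}
\widehat\beta\in\underset{\|\beta\|_0\le k}{\arg\min}\ \ell(\beta),\qquad
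\ell(\beta)=\mathcal L_1(\beta)-\ip{\beta}{\nabla\mathcal L_1(\widetilde\beta)-\nabla\mathcal L(\widetilde\beta)}.
\end{equation}
The selected model $\widehat S$ is a set of size $k$ containing the support of $\widehat\beta$. For $m=1$, $\widetilde\beta$ drops out and \eqref{est} is the estimator of Xu and Chen (2014).

Put $c_m=1-1/m$ and $e_i=y_i-b'(X_i^\top\widetilde\beta)$. Then
\begin{equation}\label{rows}
n\ell(\beta)=\sum_{i=1}^Nf_i(X_i^\top\beta),\qquad
f_i(u)=\begin{cases}b(u)-(y_i-c_me_i)u,&i\le n,\\ -e_iu/m,&i>n.\end{cases}
\end{equation}

\subsection{A population criterion}

Throughout, $L=\ln(p/n)$, and $\R^T$ is the space of vectors in $\R^p$ supported on $T$. For a convex function $f$, $t\ge0$ and $\mu>0$, define
\[
V_f(t,u,\mu)=-\mu\ln\E_G\exp\{-f(u+\sqrt t\,G)/\mu\},\qquad G\sim N(0,1).
\]
This is the loss obtained by integrating out a random effect of variance $t$ at temperature $\mu$.

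Let $\bar\beta$ be a deterministic vector that $\widetilde\beta$ approximates; see Condition (C3). Put
\[
e=y-b'(X^\top\bar\beta),\quad \bar y=y-c_me,\quad \omega^2=(m-1)\E(e^2)/m^2,\quad f(u)=b(u)-\bar yu.
\]
For $\theta\in\R^p$ and $\sigma,s\ge0$, define
\begin{align*}
F(\theta,\sigma,\mu)&=\E V_f(\sigma^2,X^\top\theta,\mu)-c_m\E(eX^\top\theta)-\frac{\sigma^2\omega^2}{2\mu},\\
D(\theta,\sigma,s)&=\sup_{\mu>0}\{F(\theta,\sigma,\mu)-\mu s\}.
\end{align*}
The function $D$ has the form of the distortion-rate function of a Gaussian random codebook (Dembo and Kontoyiannis, 2002). For a model $T$ with $|T|\le k$, our criterion is
\begin{equation}\label{Psi}
\Psi(T)=\inf_{\theta\in\R^T,\ \sigma\ge0}D(\theta,\sigma,\kappa_T),\qquad \kappa_T=(k-|T|)L/n.
\end{equation}
It describes the best loss when $T$ fits the signal and the other $k-|T|$ covariates fit the noise.

In the logistic model, let $f^\infty$, $\ell^\infty$, $F^\infty$ and $D^\infty$ be obtained by replacing the term $b(u)$ in $f$ and $f_i$ by $u_+=\max(u,0)$. The residuals $e$ and $e_i$ are unchanged. Define
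\begin{equation}\label{km}
\rho_m(T)=\inf_{\theta\in\R^T}\sup_{\mu>0}\frac{F^\infty(\theta,1,\mu)}{\mu},\qquad
k_m=\min_T\Big\{|T|+\frac nL\rho_m(T)\Big\}.
\end{equation}
For $m=1$, the supremum is the limit as $\mu\downarrow0$. It equals the probit risk $\E[-\ln\Phi\{(2y-1)X^\top\theta\}]$.

\subsection{A greedy algorithm}

Our algorithm starts with a random effect of variance $\sigma^2$ and replaces it by covariates, one at a time. Let $t$ be the remaining variance and $r$ the number of remaining steps. For a tolerance $\epsilon\in(0,1)$, the potential in the logistic model is
\begin{equation}\label{pot}
\Lambda(\beta,t,r)=\max_{\epsilon\le\mu\le1/\epsilon}\Big\{\sum_{i=1}^NV_{f_i}(t,X_i^\top\beta,\mu)-\mu rL-\epsilon^3n\mu^2\Big\}.
\end{equation}
Let $\mathbf 1_j$ denote the $j$th coordinate vector.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Greedy replacement of a random effect}
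\smallskip\hrule\smallskip
\noindent\textbf{Input:} $\theta$ with $\|\theta\|_0\le k$, $\sigma\ge0$ and $\epsilon$.

\noindent\textbf{Step 1:} Set $\beta=\theta$, $t=\sigma^2$ and $r=k-\|\theta\|_0$.

\noindent\textbf{Step 2:} If $t=0$ or $r=0$, stop. Otherwise, let $\widehat\mu$ be the maximizer in \eqref{pot}, and set
\[
g_i=\partial_uV_{f_i}(t,X_i^\top\beta,\widehat\mu),\qquad
\xi=\min\big\{\widehat\mu\sqrt{2L}/\|g\|_2,\ k^{-1/4},\ \sqrt t\big\}.
\]
\noindent\textbf{Step 3:} Choose $j$ to minimize $\Lambda(\beta+\xi\mathbf 1_j,t-\xi^2,r-1)$. Move to this state and return to Step 2.

\noindent\textbf{Output:} $\beta$.
\smallskip\hrule\medskip

In the linear model we use a simpler version, which does not involve $\sigma$. Let $d_r=\exp\{-2(1-\epsilon)rL/n\}$, $A(\beta)=\sum_{i\le n}(y_i-c_me_i-X_i^\top\beta)^2$, $B=m^{-2}\sum_{i>n}e_i^2$ and
\[
\Lambda_r(\beta)=\frac{d_r}2A(\beta)-\frac1m\sum_{i>n}e_iX_i^\top\beta-\frac B2\Big(\frac1{d_r}-1\Big).
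\]
Starting from $\beta=\theta$, for $r=k-\|\theta\|_0,\dots,1$, make the single-coordinate change that minimizes $\Lambda_{r-1}$.

Both versions use the other machines only through their gradients at $\widetilde\beta$ and the scalar $B$. Thus one round of communication suffices. Potentials obtained by Gaussian smoothing appear in BrownBoost (Freund, 2001), and $-g/\widehat\mu$ is the drift of F\"ollmer (1985). Here the step length is chosen so that each step gains the most that one of $p$ covariates can supply, and the temperature is updated so that the budget $k$ is met.

\section{Existence, sure screening and computation}\label{theory}

Let $\ip{\beta}{\gamma}_\Sigma=\beta^\top\Sigma\gamma$, with norm $\|\cdot\|_\Sigma$. Let $P_T$ be the orthogonal projection onto $\R^T$ in this inner product, so that $P_T\beta^*$ is the best population approximation to $\beta^*$ within model $T$. We write ``w.h.p.''\ for ``with probability tending to one as $n\to\infty$''. We use the following conditions.

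\begin{enumerate}
\item[(C1)] The number $m$ is fixed, $n^{1+\alpha_0}\le p\le\exp(n^\alpha)$ for some $\alpha_0>0$ and $\alpha<1$, and $kL/n\to\kappa\in(0,\infty)$.
\item[(C2)] For some $\Gamma=p^{o(1)}$, the eigenvalues of $\Sigma$ are at most $\Gamma$, and those of its principal submatrices of size at most $n$ are at least $1/\Gamma$.
\item[(C3)] The norms $\|\beta^*\|_\Sigma$ and $\|\bar\beta\|_\Sigma$ are bounded, and $\|\X(\widetilde\beta-\bar\beta)\|_2^2=o_p(n)$.
\item[(C4)] The matrix $\Omega=\Sigma^{-1}$ exists, and $\max_j\sum_l|\Omega_{jl}|$ is bounded.
\item[(C5)] We have $q=o(k)$, $\|\widetilde\beta\|_0=o_p(k)$, $\bar\beta=\beta^*$, $\|\beta^*\|_2=O(1)$, and $\|\beta^*\|_\Sigma=\nu$ for a fixed $\nu\ge0$.
\end{enumerate}

Conditions (C1)--(C3) are assumed throughout, and they do not require $\beta^*$ to be sparse. Condition (C1) covers both polynomial and exponential dimension. If $\ln p/\ln n\to\infty$, then (C2) allows condition numbers polynomial in $n$. Condition (C3) allows $\widetilde\beta$ to depend on the data. Condition (C4) holds for autoregressive designs and is needed only in Theorem~\ref{thm:sure}. Condition (C5) says that the true model is much smaller than the screening size and that a sparse consistent initial value is available.

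\begin{theorem}\label{thm:exist}
Consider the logistic model under (C1)--(C3), and fix $\epsilon_0>0$.
\begin{enumerate}
\item[(a)] If $k\le k_m-\epsilon_0n/L$, then w.h.p.\ \eqref{est} has a solution, and all solutions satisfy $\|\widehat\beta\|_\Sigma\le R$ for a constant $R$.
\item[(b)] If $k\ge k_m+\epsilon_0n/L$, then w.h.p.\ \eqref{est} has no solution. For $m=1$, some $k$-sparse $\beta$ satisfies $(2y_i-1)X_i^\top\beta>0$ for all $i$. For $m\ge2$, $\inf_{\|\beta\|_0\le k}\ell(\beta)=-\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:exist} is the analogue, for variable selection, of the transition of Cand\`es and Sur (2020). It also limits the use of information criteria. For $m\ge2$, a criterion that adds a penalty in $k$ to the optimal surrogate loss equals $-\infty$ beyond the threshold.

We call the problem \emph{regular} if the model is linear, or if it is logistic and Theorem~\ref{thm:exist}(a) applies. The next theorem is our main result.

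\begin{theorem}\label{thm:main}
Suppose that (C1)--(C3) hold and the problem is regular. Then $\widehat\beta$ exists w.h.p., and
\[
\ell(\widehat\beta)=\min_{|T|\le k}\Psi(T)+o_p(1).
\]
Moreover, there is a subset $\widehat T\subset\widehat S$ such that
\[
\Psi(\widehat T)=\min_{|T|\le k}\Psi(T)+o_p(1)\quad\text{and}\quad\|P_{\widehat S}\beta^*-P_{\widehat T}\beta^*\|_\Sigma=o_p(1).
\]
\end{theorem}

Thus the selected model contains a near-minimizer of a deterministic criterion, and its other covariates explain none of the signal. This statement concerns the signal in aggregate. The following result concerns each covariate.

\begin{theorem}\label{thm:sure}
Suppose that (C1)--(C4) hold, the problem is regular, and $\widetilde\beta=0$. There is a constant $C_0$ such that w.h.p.\ $\widehat S$ contains every $j$ with $|\beta_j^*|\ge C_0\sqrt{\ln p/N}$. In particular, $\Pr(S^*\subset\widehat S)\to1$ if all nonzero coefficients are of this size.
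\end{theorem}

The condition $\widetilde\beta=0$ is no restriction when $m=1$. The constant $C_0$ depends on $m$, $\kappa$, $\epsilon_0$ and the bounds in the conditions. Theorem~\ref{thm:sure} replaces the order $k\sqrt{\ln p/N}$ by $\sqrt{\ln p/N}$, which cannot be improved by Corollary~\ref{cor}(a) below.

We now turn to computation. By \emph{forward stepwise probit regression} we mean the procedure that repeatedly adds the covariate giving the largest maximized probit likelihood, and stops when the current covariates separate the data.

\begin{theorem}\label{thm:alg}
Suppose that (C1)--(C3) and (C5) hold.
\begin{enumerate}
\item[(a)] Let the problem be regular and fix $\eta>0$. There are $\epsilon>0$ and a finite set of pairs $(a,\sigma)$, not depending on $n$, with the following property. If Algorithm~1 is run from $(a\widetilde\beta,\sigma)$ for each pair, then w.h.p.\ the best output $\check\beta$ satisfies $\|\check\beta\|_0\le k$ and $\ell(\check\beta)\le\ell(\widehat\beta)+\eta$.
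\item[(b)] In the logistic model with $m=1$, the smallest size of a separating model is given by \eqref{intro}. So is the size of the model returned by forward stepwise probit regression started from the empty set.
\end{enumerate}
\end{theorem}

Algorithm~1 takes at most $k$ steps, each involving only one-dimensional integrals and concave maximizations. Hence the optimal value of \eqref{est} is attained to first order in polynomial time. Some condition like $q=o(k)$ is to be expected, since $q\asymp k$ includes recovery problems that are believed to be hard (Gamarnik and Zadik, 2022).

\section{Examples}\label{examples}

\noindent\textbf{Example 1} (Linear regression). With $d=e^{-2s}$, we show in the Appendix that
\begin{equation}\label{closed}
\inf_{\sigma\ge0}D(\theta,\sigma,s)=\frac d2\E(\bar y-X^\top\theta)^2-\frac12\E\bar y^2-c_m\E(eX^\top\theta)-\frac{\omega^2}2\Big(\frac1d-1\Big).
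\end{equation}
Take $m=1$, and let $\sigma_T^2$ be the population residual variance of model $T$. By Theorem~\ref{thm:main}, the smallest mean squared residual of a model of size $k$ is
\[
\min_{|T|\le k}\sigma_T^2\exp\{-2(k-|T|)L/n\}+o_p(1).
\]
Therefore $\widehat T$ minimizes $n\ln\sigma_T^2+2|T|\ln(p/n)$ over $|T|\le k$, up to $o_p(n)$. This population version of the extended BIC does not involve $k$. The distributed estimator behaves differently, as the positive selection rate $\mathrm{PSR}=|\widehat S\cap S^*|/q$ shows.

\begin{corollary}\label{cor}
Consider the linear model under (C1) with $\Sigma=I$. Let $\beta^*$ have $q\le k$ nonzero entries equal to $\pm\nu/\sqrt q$, where $\nu>0$ and $qL/n\to\kappa_0>0$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] Let $m=1$. For every $\kappa\ge\kappa_0$, $\mathrm{PSR}\to1$ if $2\kappa_0<\ln(1+\nu^2)$, and $\mathrm{PSR}\to0$ if $2\kappa_0>\ln(1+\nu^2)$.
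\item[(b)] Let $m\ge2$ and $\widetilde\beta=0$. If $2\kappa_0\{1+(1+\nu^{-2})/(m-1)\}<1$, then $\mathrm{PSR}\to1$ for every $\kappa\ge\kappa_0$. If the left side exceeds one and $\kappa$ is large, then PSR is bounded away from one w.h.p.
\item[(c)] Let $m\ge2$ and $\widetilde\beta=\beta^*$. If $e^{4(\kappa-\kappa_0)}>m^2\nu^2/\{2\kappa_0(m-1)\}$, then $\mathrm{PSR}\to0$.
\end{enumerate}
\end{corollary}

The boundary in (a) is the information-theoretic threshold of Reeves et al.\ (2019), so overstating the model size costs nothing there. Parts (b) and (c) show that an accurate initial value can be harmful. For any signal strength and large enough $\kappa$, the surrogate built at the true coefficient loses almost all active covariates, while under the condition in (b) the surrogate built at zero keeps almost all of them.

\medskip
\noindent\textbf{Example 2} (Logistic regression). Under (C5), inequality \eqref{jensen} of the Appendix gives $k_m=(\rho_m^*+o(1))n/L$, where
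\[
\rho_m^*=\inf_{a\in\R}\sup_{\mu>0}F^\infty(a\beta^*,1,\mu)/\mu.
\]
This constant depends on $m$ and $\nu$ but not on $\Sigma$. For $\nu=0$, put $M(x)=e^{x^2/2}\Phi(-x)$ and substitute $1/\mu=2ms$ to obtain
\[
\rho_m^*=\sup_{s>0}\Big[-\ln\big\{M((m-1)s)+M((m+1)s)\big\}-\frac{(m-1)s^2}2\Big].
\]
Thus $\rho_1^*=\ln2\approx0.69$, $\rho_2^*\approx0.51$, $\rho_{10}^*\approx1.00$ and $\rho_{50}^*\approx1.71$. For a given local sample size, the gradient of a second machine lowers the largest admissible $k$, and even 50 machines raise it only by a factor of about 2.5.

\section{Conclusion}\label{concl}

We have found the existence threshold, the optimal value and the signal content of the sparsity-restricted likelihood estimator at screening sizes of order $n/\ln(p/n)$. We have also shown that it has the sure screening property at the optimal order, and that its optimal value can be approached efficiently.

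The results are first-order limits for Gaussian designs and fixed $m$. They do not cover Poisson regression, strong factor designs or a growing number of machines. The sharp constant in Theorem~\ref{thm:sure} also remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amaldi, E. and Kann, V. (1998), ``On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems,'' \emph{Theoretical Computer Science}, 209, 237--260.
\item Bouten, M., Engel, A., Komoda, A., and Serneels, R. (1990), ``Quenched versus annealed dilution in neural networks,'' \emph{Journal of Physics A}, 23, 4643--4657.
\item Cand\`es, E. J. and Sur, P. (2020), ``The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression,'' \emph{The Annals of Statistics}, 48, 27--42.
\item Cover, T. M. (1965), ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Transactions on Electronic Computers}, 14, 326--334.
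\item Dembo, A. and Kontoyiannis, I. (2002), ``Source coding, large deviations, and approximate pattern matching,'' \emph{IEEE Transactions on Information Theory}, 48, 1590--1615.
\item Diao, T., Qu, L., Li, B., and Sun, L. (2024), ``Distributed variable screening for generalized linear models,'' arXiv:2405.04254.
\item Fan, J. and Lv, J. (2008), ``Sure independence screening for ultrahigh dimensional feature space,'' \emph{Journal of the Royal Statistical Society, Series B}, 70, 849--911.
\item Fan, J. and Zhou, W.-X. (2016), ``Guarding against spurious discoveries in high dimensions,'' \emph{Journal of Machine Learning Research}, 17, 1--34.
\item F\"ollmer, H. (1985), ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems}, Springer, 156--163.
\item Freund, Y. (2001), ``An adaptive version of the boost by majority algorithm,'' \emph{Machine Learning}, 43, 293--318.
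\item Gamarnik, D. and Zadik, I. (2022), ``Sparse high-dimensional linear regression. Estimating squared error and a phase transition,'' \emph{The Annals of Statistics}, 50, 880--903.
\item Gluskin, E. D. (1989), ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Mathematics of the USSR-Sbornik}, 64, 85--96.
\item Jordan, M. I., Lee, J. D., and Yang, Y. (2019), ``Communication-efficient distributed statistical inference,'' \emph{Journal of the American Statistical Association}, 114, 668--681.
\item Kleitman, D. J. and Winston, K. J. (1982), ``On the number of graphs without 4-cycles,'' \emph{Discrete Mathematics}, 41, 167--172.
\item Ledoux, M. (2001), \emph{The Concentration of Measure Phenomenon}, American Mathematical Society.
\item Luneau, C., Barbier, J., and Macris, N. (2020), ``Information theoretic limits of learning a sparse rule,'' arXiv:2006.11313.
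\item Natarajan, B. K. (1995), ``Sparse approximate solutions to linear systems,'' \emph{SIAM Journal on Computing}, 24, 227--234.
\item Pr\'ekopa, A. (1973), ``On logarithmic concave measures and functions,'' \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.
\item Reeves, G., Xu, J., and Zadik, I. (2019), ``The all-or-nothing phenomenon in sparse linear regression,'' arXiv:1903.05046.
\item Sampford, M. R. (1953), ``Some inequalities on Mill's ratio and related functions,'' \emph{The Annals of Mathematical Statistics}, 24, 130--132.
\item Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010), ``Trading accuracy for sparsity in optimization problems with sparsity constraints,'' \emph{SIAM Journal on Optimization}, 20, 2807--2832.
\item Venkataramanan, R., Joseph, A., and Tatikonda, S. (2014), ``Lossy compression via sparse linear regression: Performance under minimum-distance encoding,'' \emph{IEEE Transactions on Information Theory}, 60, 3254--3264.
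\item Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014), ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' \emph{IEEE Transactions on Information Theory}, 60, 3265--3278.
\item Wang, J., Kolar, M., Srebro, N., and Zhang, T. (2017), ``Efficient distributed learning with sparsity,'' \emph{International Conference on Machine Learning}; arXiv:1605.07991.
\item Xu, C. and Chen, J. (2014), ``The sparse MLE for ultrahigh-dimensional feature screening,'' \emph{Journal of the American Statistical Association}, 109, 1257--1269.
\end{list}}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

The letters $c$ and $C$ denote positive constants that do not depend on $n$. By (C1), $L\asymp\ln p=o(n)$, $k=o(n)$, $\ln^2n=o(k)$, and
\begin{equation}\label{count}
\ln\binom pr\le rL+k\ln(en/k)=rL+o(n)\qquad(0\le r\le k).
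\end{equation}
Let $Z=\mathrm{span}(\beta^*,\bar\beta)$. Gaussian concentration and union bounds show that w.h.p.
\begin{gather}
\|\X\beta\|_2\le C\sqrt n\,\|\beta\|_\Sigma\quad\text{for all }\beta\in\R^S+Z,\ |S|\le k,\label{op}\\
\max_j\Big|\sum_{i\le n}x_{ij}^2-n\Big|=o(n),\qquad
\max_j\sum_{i\le N}x_{ij}^2\min(1,k^{-1/4}|x_{ij}|)=o(n).\label{cols}
\end{gather}
For the last bound, the square root of the sum is a $2$-Lipschitz function of $\X_j$ with mean $o(\sqrt n)$.

We also need some properties of $V_f$. It is convex in $u$, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). It is concave and nondecreasing in $\mu$, because it equals the minimum over laws $Q$ of $\E_Qf(u+\sqrt t\,G)+\mu\,\mathrm{KL}(Q\,\|\,N(0,1))$. The heat equation gives
\begin{equation}\label{pde}
\partial_tV_f=\tfrac12\partial_u^2V_f-(\partial_uV_f)^2/(2\mu).
\end{equation}
All losses in the logistic model are convex and $1$-Lipschitz. For such $f$, Jensen's inequality and Gaussian concentration give
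\begin{equation}\label{lip}
f(u)-\frac t{2\mu}\le\E_Gf(u+\sqrt t\,G)-\frac t{2\mu}\le V_f\le\E_Gf(u+\sqrt t\,G).
\end{equation}
Also, when $\sigma$, $\mu$ and $1/\mu$ are bounded, $V_f(\sigma^2,u,\mu)$ is Lipschitz in $(\sigma,u,\mu)$, and adding $\delta u$ to $f$ with $|\delta|\le1$ changes it by at most $C|\delta|(1+|u|)$. For $f(u)=u^2/2-\bar yu$,
\begin{equation}\label{quad}
V_f=\frac\mu2\ln\Big(1+\frac t\mu\Big)+\frac{(u-\bar y)^2}{2(1+t/\mu)}-\frac{\bar y^2}2,
\end{equation}
and for $f(u)=au$ we have $V_f=au-ta^2/(2\mu)$.

Suppose that $\|\theta\|_\Sigma$, $\sigma$ and $s$ are bounded. These facts show that $F$ is nondecreasing in $\mu$ and is within $C/\mu$ of its limit as $\mu\to\infty$. Hence
\begin{equation}\label{range}
0\le D(\theta,\sigma,s)-\max_{\epsilon\le\mu\le1/\epsilon}\{F(\theta,\sigma,\mu)-\mu s\}\le C\epsilon.
\end{equation}
The maximum is Lipschitz in $(\theta,\sigma,s)$ for each $\epsilon$. Thus $D$ is uniformly continuous on bounded sets, uniformly in $n$. The same statements hold for $D^\infty$.

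\begin{proof}[Proof of \eqref{closed}]
The case $s=0$ is immediate, so let $s>0$ and $A=\E(\bar y-X^\top\theta)^2$. For $\sigma=0$, $D$ is at least the right side of \eqref{closed}. For $\sigma>0$, choose $\mu$ with $1+\sigma^2/\mu=1/d$. By \eqref{quad}, $F-\mu s$ then equals the right side of \eqref{closed}, and its derivative in $\mu$ is $(1-d)\{(Ad+\omega^2/d)/\mu-1\}/2$. Choose $\sigma$ so that this $\mu$ equals $Ad+\omega^2/d$. By concavity, it then attains the supremum.
\end{proof}

The first two lemmas give the lower bound on $\ell$. The counting in Lemma~\ref{lem:core} follows the fingerprint idea of Kleitman and Winston (1982).

\begin{lemma}\label{lem:core}
Fix $\delta>0$ and vectors $z_1,z_2$ with $\|z_a\|_\Sigma\le1$. There is a deterministic map $S\mapsto T(S)\subset S$ on the sets of size $k$ that takes $e^{o(n)}$ values and satisfies $\|(P_S-P_{T(S)})z_a\|_\Sigma\le\delta$ for $a=1,2$.
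\end{lemma}

\begin{proof}
Start with $T=\emptyset$ and perform $\lceil4\Gamma^2/\delta^2\rceil$ rounds. In each round, put
\[
r_a=z_a-P_Tz_a,\qquad J=\big\{j:\max_a(\Sigma r_a)_j^2\ge\delta^2/(2\Gamma k)\big\},
\]
and replace $T$ by $T\cup(S\cap J)$. Since $\|\Sigma r_a\|_2^2\le\Gamma$, we have $|J|\le4\Gamma^2k/\delta^2$.

Suppose that $\|P_Sr_a\|_\Sigma=\|(P_S-P_T)z_a\|_\Sigma>\delta$. By (C2), $\|(\Sigma r_a)_S\|_2^2>\delta^2/\Gamma$. Hence $\|(\Sigma r_a)_{S\cap J}\|_2^2>\delta^2/(2\Gamma)$, and so $\|P_{S\cap J}r_a\|_\Sigma^2>\delta^2/(2\Gamma^2)$. The round therefore lowers $\|r_1\|_\Sigma^2+\|r_2\|_\Sigma^2\le2$ by more than $\delta^2/(2\Gamma^2)$. This cannot happen in every round. Once the required bounds hold, they persist as $T$ grows.

The final $T$ is determined by the answers to at most $M=kp^{o(1)}$ adaptive questions of the form ``is $j\in S$?''. If repeated questions are omitted, at most $k$ answers are positive. Thus $T$ takes at most $(eM/k)^k=e^{o(n)}$ values.
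\end{proof}

\begin{lemma}\label{lem:lower}
Fix $R,\eta>0$. There is a deterministic map $S\mapsto T=T(S)\subset S$ with $\|(P_S-P_T)\beta^*\|_\Sigma\le\eta$ such that w.h.p.
\[
\ell(\beta)\ge D\big(P_T\beta,\ \|\beta-P_T\beta\|_\Sigma,\ \kappa_T\big)-\eta
\]
for all $|S|=k$ and all $\beta\in\R^S$ with $\|\beta\|_\Sigma\le R$. The same holds for $(\ell^\infty,D^\infty)$ in the logistic model. It also holds in the linear model if a fixed multiple of the noise is added to $\bar y$ and to $y_i-c_me_i$, $i\le n$.
\end{lemma}

\begin{proof}
The proof is the same in all cases. By (C3) and \eqref{op}, replacing $\widetilde\beta$ by $\bar\beta$ changes $\ell(\beta)$ by $o_p(1)$ uniformly. We make this replacement, so that $f_i$ depends only on $(y_i,X_i^\top\beta^*,X_i^\top\bar\beta)$. Fix small $\epsilon$ and $\delta$, and apply Lemma~\ref{lem:core} to a $\Sigma$-orthonormal basis of $Z$. For each $S$, take a $\delta$-net of the ball of radius $R$ in $\R^S$. It has $e^{O(k)}=e^{o(n)}$ points.

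Let $\beta$ be a net point and $\theta=P_T\beta$. Then $\beta-\theta$ is orthogonal to $\theta$, and
\[
|\ip{\beta-\theta}{z_a}_\Sigma|=|\ip{\beta}{(P_S-P_T)z_a}_\Sigma|\le R\delta.
\]
Let $W=Z+\R\theta$ if the distance from $\theta$ to $Z$ is at least $\sqrt\delta$, and $W=Z$ otherwise. Let $\theta'$ be the projection of $\beta$ onto $W$, and $\sigma'=\|\beta-\theta'\|_\Sigma$. In both cases, the last display gives $\|\theta'-\theta\|_\Sigma\le C\sqrt\delta$.

The variables $X_i^\top(\beta-\theta')$ are independent $N(0,\sigma'^2)$, and they are independent of all $f_i$ and $X_i^\top\theta'$. Therefore, for every fixed $\mu$,
\[
\E\exp\Big[-\frac1\mu\Big\{n\ell(\beta)-\sum_iV_{f_i}(\sigma'^2,X_i^\top\theta',\mu)\Big\}\Big]=1.
\]
Choose $\mu\in[\epsilon,1/\epsilon]$ to maximize $F(\theta',\sigma',\mu)-\mu\kappa_T$. By Markov's inequality,
\begin{equation}\label{markov}
\ell(\beta)\ge\frac1n\sum_iV_{f_i}(\sigma'^2,X_i^\top\theta',\mu)-\mu(\kappa_T+\delta)
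\end{equation}
fails with probability at most $e^{-n\kappa_T-n\delta}$. By \eqref{count}, at most $e^{n\kappa_T+o(n)}$ sets $S$ are mapped to a given $T$, and there are $e^{o(n)}$ sets $T$. Hence \eqref{markov} holds w.h.p.\ at all net points.

The vectors $\theta'$ lie in $e^{o(n)}$ subspaces $\R^T+Z$, each of dimension $o(n)$. For fixed $(\theta',\sigma',\mu)$, the summands in \eqref{markov} are independent and uniformly subexponential, and the normalized sum has mean $F(\theta',\sigma',\mu)$. Apply Bernstein's inequality on a net of these parameters with $e^{o(n)}$ points, and extend the bound by \eqref{op} and the continuity properties of $V_f$. This shows that the normalized sum is $F(\theta',\sigma',\mu)+o_p(1)$ uniformly.

Finally, by \eqref{op}, $\ell$ is w.h.p.\ $C$-Lipschitz on each ball. Together with \eqref{range}, this proves the stated inequality with error $C\epsilon+C(\epsilon)\sqrt\delta+o_p(1)$. Choose $\epsilon$ small, and then $\delta$.
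\end{proof}

The next three lemmas give the upper bounds. Lemma~\ref{lem:dict} refines the fact that a Gaussian polytope contains a ball of radius of order $\sqrt L$ (Gluskin, 1989). Since it holds for all directions at once, we may apply it to directions that depend on the data.

\begin{lemma}\label{lem:dict}
There is a sequence $\tau_n$ with $\tau_n^2/(2L)\to1$ such that the following holds w.h.p. For every $\tau\in[0,\tau_n]$ and unit vector $v\in\R^N$, there is a probability distribution $\pi$ on $\{j:\ip{\X_j}v\ge\tau\}$ such that, uniformly over unit vectors $w$ and indices $i$,
\[
\E_\pi\ip{\X_j}w^2\le(1+o(1))\{1+(\tau+1)^2\ip vw^2\},\qquad
\E_\pi e^{2|x_{ij}|}\le Ce^{2(\tau+1)|v_i|}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\tau^2\le2(1-\delta)L$ for fixed $\delta>0$, and then to let $\delta\to0$ slowly. Put $\chi(s)=\{\min(s,1-s)\}_+$ and $K=\exp(3\sqrt{\ln p})$. Let $\pi(j)$ be proportional to $\chi^2(\ip{\X_j}v-\tau)$. For $\psi(s)$ equal to $1$, $\min(|s|,K)$ or $\min(e^{|s|},K)$, define
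\[
Q_\psi^2=\sum_j\chi^2(\ip{\X_j}v-\tau)\,\psi^2(\ip{\X_j}w),\qquad
Q_*^2=\sum_j(|\ip{\X_j}w|-K)_+^2.
\]
Write $\X=\mathbb G\Sigma^{1/2}$, where $\mathbb G$ is a standard Gaussian matrix. Each of the four nonnegative quantities $Q$ is $2K\sqrt\Gamma$-Lipschitz in $\mathbb G$ for the Frobenius norm. W.h.p.\ $\max|x_{ij}|\le3\sqrt{\ln p}$, and then each is also $p^2$-Lipschitz in $(\tau,v,w)$. Gaussian concentration on a $p^{-2}$-net with $\exp(Cn\ln p)$ points shows that w.h.p.
\[
\sup_{\tau,v,w}\big|Q-(\E Q^2)^{1/2}\big|\le CK\sqrt{\Gamma n\ln p}=\sqrt n\,p^{o(1)}.
\]
We have $\E Q_*^2\le1$ and $\E Q_1^2\ge cp\,e^{-(\tau+1)^2/2}\ge np^{c\delta}$. Thus $Q_*/Q_1=o(1)$ and $Q_\psi/Q_1=(1+o(1))(\E Q_\psi^2/\E Q_1^2)^{1/2}+o(1)$.

With $\varrho=\ip vw$, we have $\E Q_\psi^2/\E Q_1^2=\E\psi^2(\varrho\zeta+\sqrt{1-\varrho^2}\,G)$, where $\zeta\in[\tau,\tau+1]$ is independent of $G$. For $\psi=\min(|s|,K)$, this is at most $1+(\tau+1)^2\varrho^2$, and $(\E_\pi\ip{\X_j}w^2)^{1/2}\le(Q_\psi+Q_*)/Q_1$. This gives the first bound. For the second, take $\psi=\min(e^{|s|},K)$ and let $w$ be a coordinate vector, for which the truncation has no effect.
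\end{proof}

\begin{lemma}\label{lem:upper}
Let $\theta$ and $\sigma$ be deterministic, with $\|\theta\|_0\le k$ and $\|\theta\|_\Sigma,\sigma\le R$. The output $\check\beta$ of Algorithm~1 is $k$-sparse, and
\[
\ell(\check\beta)\le D\big(\theta,\sigma,(k-\|\theta\|_0)L/n\big)+C\epsilon+o_p(1),
\]
where $C$ does not depend on $\epsilon$. The same bound holds if the algorithm is started from a random $k$-sparse $\theta'$ with $\|\X(\theta'-\theta)\|_2^2=o_p(n)$ and $\|\theta'\|_0-\|\theta\|_0=o_p(k)$.
\end{lemma}

\begin{proof}
We work on the events in \eqref{op}, \eqref{cols} and Lemma~\ref{lem:dict}.

Consider first the linear model, and put $d=d_{r-1}$ and $A=A(\beta)$. Then
\[
\Lambda_{r-1}(\beta)-\Lambda_r(\beta)=(1-\epsilon+o(1))(L/n)(d\,A+B/d).
\]
The gradient of $\Lambda_{r-1}$ with respect to $\X\beta$ has squared norm $d^2A+B$. The second derivative of $\Lambda_{r-1}$ in each coordinate of $\beta$ is $(1+o(1))dn$. By Lemma~\ref{lem:dict}, some coordinate change lowers $\Lambda_{r-1}$ by at least $(1-o(1))(L/n)(d\,A+B/d)$. Hence the potential never increases. Now $\Lambda_0=n\ell+A(0)/2$, and the claim follows from (C3), the law of large numbers and \eqref{closed}.

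Consider next the logistic model. Until the last paragraph, constants may depend on $\epsilon$. Write
\[
V_i=V_{f_i}=f_i(u)-\mu\ln\E_G\exp[-\{f_i(u+\sqrt t\,G)-f_i(u)\}/\mu].
\]
For $t\le R^2$ and $\mu\in[\epsilon,1/\epsilon]$, the expectation is bounded above and below and has bounded derivatives in $(u,\mu)$, since each derivative of $f_i$ is bounded. With \eqref{pde}, this shows that all partial derivatives of $V_i$ of orders one to three are bounded.

Fix a state $(\beta,t,r)$ with potential $\Lambda$. Let $H(\mu)$ be the expression maximized in \eqref{pot}, and $h=\mu-\widehat\mu$. Since $V_i$ is concave in $\mu$, we have $H(\mu)\le\Lambda-\epsilon^3nh^2$. Let $V_i''=\partial_u^2V_i$ and $w_i=\partial_\mu\partial_uV_i$, evaluated at $(t,X_i^\top\beta,\widehat\mu)$. Let $H_j$ be the corresponding expression after a step along column $j$. Taylor's formula, \eqref{pde} and \eqref{cols} give
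\begin{align*}
H_j(\mu)-H(\mu)={}&\xi\ip g{\X_j}+\frac{\xi^2}2\sum_iV_i''(x_{ij}^2-1)+\frac{\xi^2\|g\|_2^2}{2\widehat\mu}+\widehat\mu L\\
&+h\big(\xi\ip w{\X_j}+L\big)+O(\xi nh^2+\xi^2n|h|)+o(\xi^2n).
\end{align*}
Since $\xi\le k^{-1/4}\to0$, the sum of $-\epsilon^3nh^2$ and the terms involving $h$ is at most
\[
C\big(\xi^2\ip w{\X_j}^2+L^2+\xi^4n^2\big)/n
\]
for every $h$. Take $\pi$ from Lemma~\ref{lem:dict} with $\tau=\tau_n$ and $v=-g/\|g\|_2$, or with any $v$ if $g=0$. Then $\E_\pi\ip w{\X_j}^2\le CLn$. Since $0\le V_i''\le C$, we also have $\E_\pi\sum_iV_i''(x_{ij}^2-1)\le o(n)$. The best column does at least as well as the average under $\pi$. Hence the potential increases by at most
\[
-\xi\tau_n\|g\|_2+\frac{\xi^2\|g\|_2^2}{2\widehat\mu}+\widehat\mu L+o(\xi^2n+L).
\]
If $\xi=\widehat\mu\sqrt{2L}/\|g\|_2$, the first three terms sum to $o(L)$. Otherwise they sum to at most $L/\epsilon$, and this happens at most $R^2\sqrt k+1$ times. There are at most $k$ steps and $\sum\xi^2\le R^2$. Therefore the total increase is $o(n)$.

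By (C3) and the law of large numbers, uniformly in $\mu\in[\epsilon,1/\epsilon]$, the initial potential is at most $nD+o_p(n)$. This holds for either starting point. At termination, evaluate \eqref{pot} at $\mu=\epsilon$ if $t=0$, and at $\mu=1/\epsilon$ if $r=0$. By \eqref{lip}, the final potential is in both cases at least $n\ell(\check\beta)-C\epsilon n$, with $C$ independent of $\epsilon$.
\end{proof}

Put $\varphi=-\ln\Phi$ and $\Pi(\beta)=\sum_{i\le n}\varphi\{(2y_i-1)X_i^\top\beta\}$.

\begin{lemma}\label{lem:probit}
Let $m=1$. Start forward stepwise probit regression from any model $T$ with $|T|\le Cn/L$. W.h.p., uniformly in $T$, it separates the data within $\inf_{\theta\in\R^T}\Pi(\theta)/L+o(n/L)$ steps.
\end{lemma}

\begin{proof}
Let $h=-\varphi'=\Phi'/\Phi$. Then $\varphi''(z)=h(z)\{z+h(z)\}$. This function is decreasing with values in $(0,1)$ (Sampford, 1953). The usual expansions of $\Phi$ at $\pm\infty$ show that it is Lipschitz and that $\varphi\le C(\varphi''+h^2)$.

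Suppose that the current model does not separate the data. The rows of its design matrix are almost surely in general position, so $\Pi$ attains its minimum $\Pi_0$ on the model. Let $z_i=(2y_i-1)X_i^\top\beta$ at the minimizer, $h_i=h(z_i)$ and $H=\sum_ih_i^2$. Optimality under rescaling of $\beta$ gives $\sum_iz_ih_i=0$. Consequently,
\begin{equation}\label{info}
\sum_i\varphi''(z_i)=H,\qquad H\ge c\,\Pi_0\ge c\ln2.
\end{equation}
Apply Lemma~\ref{lem:dict} with $v_i=(2y_i-1)h_i/\sqrt H$. A step of size $\xi$ along a column in the support of $\pi$ has first-order term at most $-\xi\tau\sqrt H$. We use this in two ways.

First suppose that $\Pi_0\ge\delta n$ for a fixed $\delta>0$. Take $\tau=\tau_n$ and $\xi=\tau/\sqrt H=O(k^{-1/2})$. By \eqref{cols} and \eqref{info}, the $\pi$-average of the Taylor remainder is at most $(1+o(1))\xi^2H/2$. Hence some column lowers $\Pi_0$ by at least $(1-o(1))L$.

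For general $\Pi_0$, put $A=3\sqrt{\ln n}$, $\tau^2=\min(L,H/A^2)$ and $\xi=a\tau/\sqrt H\le1/A$, where $a\le1$ is a small constant. We bound the $\pi$-average of the remainder after the first-order term.
\begin{itemize}
\item If $z_i\le1$, then $\sup\varphi''\le C\varphi''(z_i)$. These indices contribute at most $C\xi^2\{H+(\tau+1)^2\}\le C\xi^2H$.
\item If $z_i>1$, put $z=\min(z_i,A)$. We have $\varphi''(z-s)\le C\varphi''(z)(1+s)e^{zs}$ for $s\ge0$. So the $i$th remainder is at most $C\xi^2\varphi''(z)e^{2|x_{ij}|}$. Here $(\tau+1)|v_i|\le C$, and $\varphi''(A)\le1/n$. These indices contribute at most $C\xi^2(H+1)\le C\xi^2H$.
\end{itemize}
Thus, for small $a$, some column lowers $\Pi_0$ by at least $(a-Ca^2)\tau^2\ge c\min(L,\Pi_0/\ln n)$, where $c$ does not depend on $\delta$.

The first bound brings $\Pi_0$ below $\delta n$ within $(1+o(1))\inf_\theta\Pi(\theta)/L+1$ steps. The second brings it below $\ln2$, which implies separation, within $C\delta n/L+C\ln^2n$ further steps. Since $\delta$ is arbitrary, the lemma follows.
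\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The functions $\ell^\infty$ and $D^\infty(\cdot,\cdot,s)$ are positively homogeneous. Moreover,
\[
0\le\ell-\ell^\infty\le\ln2,\qquad0\le D-D^\infty\le\ln2.
\]
Since $\|\beta^*\|_\Sigma$ is bounded, we have $\omega^2\ge c$ for $m\ge2$, and
\begin{equation}\label{pop}
F^\infty(\theta,0,\mu)=\E\{(X^\top\theta)_+-yX^\top\theta\}\ge c\|\theta\|_\Sigma.
\end{equation}

(a) The assumption gives $\kappa_T\le\rho_m(T)-\epsilon_0$ for all $|T|\le k$. We claim that, for large $n$,
\begin{equation}\label{coer}
D^\infty(\theta,\sigma,\kappa_T)\ge c\,(\|\theta\|_\Sigma^2+\sigma^2)^{1/2}\qquad(\theta\in\R^T,\ |T|\le k).
\end{equation}
If not, there is a sequence with $\|\theta_n\|_\Sigma^2+\sigma_n^2=1$ and $\limsup D^\infty\le0$. Pass to a subsequence along which $\sigma_n\to\sigma$, $\kappa_T\to s$, and the covariance matrix of $(X^\top\theta_n,X^\top\beta^*,X^\top\bar\beta)$ converges. Then $F_n(\mu)=F^\infty(\theta_n,\sigma_n,\mu)$ converges locally uniformly to a function $F_0$ with $F_0(\mu)\le\mu s$ for all $\mu$.

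If $\sigma=0$, this contradicts \eqref{pop} as $\mu\downarrow0$. Let $\sigma>0$. By homogeneity, $\sup_\mu F_n(\mu)/\mu\ge\rho_m(T)\ge\kappa_T+\epsilon_0$. For $m=1$, the supremum is the probit risk of $\theta_n/\sigma_n$, which converges to $\sup_\mu F_0(\mu)/\mu$. For $m\ge2$, \eqref{lip} gives $F_n(\mu)/\mu\le C/\mu-c/\mu^2$, so the supremum is attained in a fixed compact subset of $(0,\infty)$. In both cases $\sup_\mu F_0(\mu)/\mu\ge s+\epsilon_0$, a contradiction. This proves \eqref{coer}.

Apply Lemma~\ref{lem:lower} to $\ell^\infty$ at vectors with $\|\beta\|_\Sigma=1$. By \eqref{coer} and homogeneity, w.h.p.\ $\ell(\beta)\ge\ell^\infty(\beta)\ge c\|\beta\|_\Sigma/2$ for all $k$-sparse $\beta$. Since $\ell(0)=\ln2$, minimizers exist and are bounded.

(b) Since $\rho_m\ge0$, there is $T$ with $|T|\le k$ and $\kappa_T\ge\rho_m(T)+\epsilon_0$. Choose $\theta\in\R^T$ such that
\[
F^\infty(\theta,1,\mu)\le\mu(\kappa_T-\epsilon_0/2)\quad\text{for all }\mu>0.
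\]
Taking $\mu=1$ and using \eqref{lip} and \eqref{pop}, we see that $\|\theta\|_\Sigma\le C$.

For $m=1$, the law of large numbers gives $\Pi(\theta)\le n(\kappa_T-\epsilon_0/3)$ w.h.p. By Lemma~\ref{lem:probit}, adding at most $k-|T|$ covariates to $T$ separates the data.

For $m\ge2$, we have $F^\infty(\theta,1,\mu)-\mu\kappa_T\le\min(-\mu\epsilon_0/2,\ C-c/\mu)$. Hence $D^\infty(\theta,1,\kappa_T)\le-c$, and $D(a\theta,a,\kappa_T)\le-1$ for a large constant $a$. By Lemma~\ref{lem:upper}, w.h.p.\ some $k$-sparse $\beta$ has $\ell^\infty(\beta)\le\ell(\beta)<0$. Then $\ell(t\beta)\le t\ell^\infty(\beta)+\ln2\to-\infty$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that w.h.p.\ minimizers exist and have bounded norm. In the logistic model, this is Theorem~\ref{thm:exist}(a). In the linear model, a fixed $\beta$ with $\|\beta\|_\Sigma=1$ satisfies $\sum_{i\le n}(X_i^\top\beta)^2\le4\delta^2n$ with probability at most $(C\delta)^n$. Take a union bound over $c\delta$-nets with $\binom pk(C/\delta)^k$ points in total, and use \eqref{op}. For small $\delta$, this gives $\sum_{i\le n}(X_i^\top\beta)^2\ge\delta^2n\|\beta\|_\Sigma^2$ w.h.p.\ for all $k$-sparse $\beta$. Hence $\ell(\beta)\ge c\|\beta\|_\Sigma^2-C\|\beta\|_\Sigma$.

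The infimum defining $\min_T\Psi(T)$ may also be restricted to bounded $(\theta,\sigma)$. This follows from \eqref{closed} and its proof in the linear model, and from \eqref{coer} in the logistic model. Lemma~\ref{lem:upper} therefore gives $\ell(\widehat\beta)\le\min_T\Psi(T)+o_p(1)$. With $\widehat T=T(\widehat S)$, Lemma~\ref{lem:lower} gives $\ell(\widehat\beta)\ge\Psi(\widehat T)-\eta$ and $\|(P_{\widehat S}-P_{\widehat T})\beta^*\|_\Sigma\le\eta$ w.h.p. Let $\eta\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sure}]
Let $\beta$ be any solution of \eqref{est}, $u=\X\beta$ and $r_i=-f_i'(u_i)$. By the preceding proof and (C4), w.h.p.\ $\|\beta\|_2\le C$ and $\|u\|_2,\|r\|_2\le C\sqrt n$. We have $\ip r{\X_l}=0$ for $l$ in the support of $\beta$, and for all $l$ if $\|\beta\|_0<k$. Otherwise, some $l$ in the support has $|\beta_l|\le C/\sqrt k$. Optimality then gives, for all $j$ and $t$,
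\[
0\le n\ell(\beta-\beta_l\mathbf 1_l+t\mathbf 1_j)-n\ell(\beta)\le-t\ip r{\X_j}+Cn(t^2+1/k).
\]
Taking $t=\pm k^{-1/2}$ shows that $\max_j|\ip r{\X_j}|\le Cn/\sqrt k$. Let $W_j=\X\Omega\mathbf 1_j$, with entries $w_{ij}$. By (C4),
\begin{equation}\label{swap}
\max_j|\ip r{W_j}|\le Cn/\sqrt k\le C\sqrt{n\ln p}.
\end{equation}

Fix $j$, and let $\mathcal F_j$ be generated by the responses and all columns other than $j$. Let $\beta^{(j)}$ minimize $\ell$ over $k$-sparse vectors with $\beta_j=0$, and set it to zero if no minimizer exists. Since $\widetilde\beta=0$, we may choose it to be $\mathcal F_j$-measurable, and then so is its residual vector $r^{(j)}$.

The variable $w_{ij}\sim N(0,\Omega_{jj})$ is independent of the other covariates, and it enters $X_i^\top\beta^*$ with coefficient $\beta_j^*/\Omega_{jj}$. Given $\mathcal F_j$, the $w_{ij}$ are therefore independent, and each has a density equal to a Gaussian density times a log-concave likelihood. Such a variable is sub-Gaussian about its mean with variance proxy $\Omega_{jj}\le C$ (Ledoux, 2001). Integration by parts gives
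\[
\E(w_{ij}\mid\mathcal F_j)=\beta_j^*s_{ij},\qquad s_{ij}=\E\{y_i-b'(X_i^\top\beta^*)\mid\mathcal F_j\}.
\]
Put $s_j=(s_{ij})_{i\le N}$. It follows that w.h.p., for all $j$,
\[
|\ip{r^{(j)}}{W_j}-\beta_j^*\ip{r^{(j)}}{s_j}|\le C\|r^{(j)}\|_2\sqrt{\ln p}.
\]
If $j\notin\widehat S$, then $\beta^{(j)}$ solves \eqref{est}, so \eqref{swap} gives $|\beta_j^*\ip{r^{(j)}}{s_j}|\le C\sqrt{n\ln p}$. It remains to show that w.h.p.\ $\ip r{s_j}\ge cn$ for all $j$ and all solutions.

In the logistic model, write
\[
\ip r{s_j}=\sum_{i\le n}\{y_i-b'(u_i)\}s_{ij}+\Big(\frac1m\sum_{i\le N}e_is_{ij}-\sum_{i\le n}e_is_{ij}\Big).
\]
The last term has mean zero, and it is $o_p(n)$ uniformly in $j$ by Hoeffding's inequality. Each summand in the first term is positive, since both factors have the sign of $2y_i-1$. As $\|u\|_2^2\le Cn$, the first factor has modulus at least $c$ for three quarters of the indices. Jensen's inequality gives $\E|s_{ij}|^{-1}\le\E(1+e^{|X^\top\beta^*|})\le C$. By Markov's and Hoeffding's inequalities, the second factor therefore has the same property w.h.p.\ for all $j$. Thus $\ip r{s_j}\ge cn$.

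In the linear model, let $\varepsilon$ denote the vector of errors. Then
\[
(1+\beta_j^{*2}/\Omega_{jj})s_j=\varepsilon+\beta_j^*W_j/\Omega_{jj}.
\]
By \eqref{swap}, it suffices to bound $\ip r\varepsilon=n-\sum_{i\le n}u_i\varepsilon_i+o_p(n)$ from below. Put $\delta=e^{-2\kappa}$, and apply Lemma~\ref{lem:lower} with $\delta$ times the noise added to $\bar y$. The coefficient of the noise in $\bar y$ changes from $1/m$ to $1/m+\delta$. By \eqref{closed}, for some $T$,
\[
\ell(\beta)-\frac\delta n\sum_{i\le n}u_i\varepsilon_i\ge\Psi(T)-(1-e^{-2\kappa_T})\Big(\frac\delta m+\frac{\delta^2}2\Big)-o_p(1).
\]
Theorem~\ref{thm:main} gives $\ell(\beta)\le\Psi(T)+o_p(1)$. Hence $n^{-1}\sum_{i\le n}u_i\varepsilon_i\le(1-\delta)(1+\delta/2)+o_p(1)$, and so $\ip r\varepsilon\ge\delta n/2-o_p(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Under (C5), $e$ and $\bar y$ are functions of $(y,X^\top\beta^*)$. Let $a\beta^*$ be the projection of $\theta$ onto the span of $\beta^*$, with $a=0$ if $\nu=0$. Since $V_f$ is convex in $u$, Jensen's inequality gives
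\begin{equation}\label{jensen}
F(\theta,\sigma,\mu)\ge F(a\beta^*,\sigma,\mu),
\end{equation}
and likewise for $F^\infty$.

(a) Use Lemma~\ref{lem:lower}, \eqref{jensen}, and the fact that $D$ is nonincreasing in $s$. Since $\widehat\beta$ is bounded, w.h.p.\ $\ell(\widehat\beta)\ge D(a\beta^*,\sigma,\kappa)-\eta/4$ for some $(a,\sigma)$ in a fixed bounded set. By uniform continuity, we may take $(a,\sigma)$ in a fixed finite grid at the cost of another $\eta/4$. Apply Lemma~\ref{lem:upper} at each grid point with $\theta=a\beta^*$, $\theta'=a\widetilde\beta$ and small $\epsilon$. Since $q=o(k)$, the claim follows.

(b) Let $\rho_1^*>0$ be the minimum in \eqref{intro}, attained at $a$. By \eqref{jensen}, $k_1\ge n\rho_1^*/L$. A separating model prevents the likelihood from attaining its optimum. Hence, by Theorem~\ref{thm:exist}(a), every separating model has size at least $(\rho_1^*-o_p(1))n/L$.

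For the upper bound, put $\theta=a\beta^*$. Then $\Pi(\theta)=n\rho_1^*+o_p(n)$ and $\|\theta\|_1^2=o(n/L)$. We first use the standard analysis of greedy selection (Shalev-Shwartz et al., 2010). Suppose that the current probit fit $\beta$ has $\Pi(\beta)\ge\Pi(\theta)+\delta n$. Since $\ip{\nabla\Pi(\beta)}\beta=0$, convexity gives $\|\nabla\Pi(\beta)\|_\infty\|\theta\|_1\ge\delta n$. As $\varphi''\le1$ and $\|\X_j\|_2^2\le2n$, the next step gains at least $\delta^2n/(4\|\theta\|_1^2)$. Since $\Pi(0)=n\ln2$, after $o(n/L)$ steps either the data are separated or the fit is below $\Pi(\theta)+\delta n$. Lemma~\ref{lem:probit} now bounds the total number of steps by $(\rho_1^*+\delta+o_p(1))n/L$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $t=|T\cap S^*|/q$. The right side of \eqref{closed} is increasing in $d$, so for a given $t$, $\Psi(T)$ is smallest when $T\subset S^*$. In that case it converges, uniformly in $t$, to an increasing affine transform of the function $\psi(t)$ given below, where $d=\exp\{-2(\kappa-t\kappa_0)\}\le1$. Also,
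\[
\|(P_{\widehat S}-P_{\widehat T})\beta^*\|_2^2=\nu^2\big(\mathrm{PSR}-|\widehat T\cap S^*|/q\big).
\]
By Theorem~\ref{thm:main}, PSR therefore approaches the set of minimizers of $\psi$ on $[0,1]$.

(a) Here $\psi(t)=d\{1+(1-t)\nu^2\}$. Its logarithm is strictly concave, and $\psi(1)/\psi(0)=e^{2\kappa_0}/(1+\nu^2)$.

(b) With $M=m-1$, minimizing \eqref{closed} over $\theta$ gives
\[
\psi(t)=d(1+\nu^2)-\{t\nu^2(d+M)^2+M(1+\nu^2)\}/d.
\]
Thus $\psi'(t)$ has the sign of
\[
2\kappa_0\big[d^2\{1+(1-t)\nu^2\}+M(1+\nu^2)+t\nu^2M^2\big]-\nu^2(d+M)^2.
\]
The stated condition is $2\kappa_0\{M(1+\nu^2)+\nu^2M^2\}<\nu^2M^2$. It implies $2\kappa_0d^2(1+\nu^2)<\nu^2Md$, so $\psi'<0$ on $[0,1]$. If the inequality is strictly reversed and $\kappa$ is large, then $\psi'(1)>0$, so $t=1$ is not a minimizer.

(c) Here $\omega^2=(m-1)/m^2$ and $\psi(t)=d\{(1-t)\nu^2+m^{-2}\}-\omega^2/d$. Thus $\psi'(t)\ge2\kappa_0\omega^2/d-d\nu^2$. Since $d\le e^{-2(\kappa-\kappa_0)}$, this is positive on $[0,1]$ under the stated condition.
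\end{proof}

\end{document}
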